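# The Optimal Order of Convergence for Analytic Systems of Equations, from Values and Forward Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the best order of convergence per call to a simple zero of an analytic system of $n$ equations in $n$ unknowns. A call returns the value of the system or one further forward-mode derivative vector; memory and exact arithmetic are free. The best order is the root $\rho_n>1$ of $\sum_{m\ge0}\rho^{-\binom{n+m}{n}}=1$. A deterministic method attains it locally from values alone. No method, even a randomized one, exceeds it on almost every Gaussian analytic perturbation of a given system. If the system is assembled in a known way from unknown analytic operations with at most $d$ arguments, a randomized method attains the order $\rho_d$ per sweep through the operations, locally and with high probability, whatever the number of unknowns.

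## 1. Introduction

Derivatives accelerate an iterative method, but they have to be paid for. Kim, Nesterov, Skokov and Cherkasskii [1] established the prices: a gradient, or a product of the Hessian with a vector, costs a constant multiple of a function evaluation. Their purpose was to decide which methods repay the cost of their derivatives, and they compared several of them. Once the prices are known, the question can be put for all methods at once. If each vector of $n$ numbers costs one call, how fast can any method converge?

We answer this question for general analytic systems $F(x)=0$, $F:R^n\to R^n$. A method has *order $\rho$* if its error after $k$ calls is at most $\exp(-c\rho^k)$ for some $c>0$. The classical values, for Newton's method and for the secant method with points in general position [2], are

$$2^{1/(n+1)}\qquad\text{and}\qquad \tau_n,\quad\text{where}\quad \tau_n^{-1}+\tau_n^{-(n+1)}=1. \tag{1}$$

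The secant equation turns out to contain the first two terms of the exact answer. The optimal order is the root $\rho=\rho_n>1$ of

$$\sum_{m=0}^{\infty}\rho^{-N_m}=1,\qquad N_m=\binom{n+m}{n}. \tag{2}$$

Section 2 gives a deterministic method that attains $\rho_n$ near any simple zero. It uses only values of $F$ and needs no assumption on the position of its points. The same section treats programs built, as in [1], from basic operations. If these are unknown analytic functions of at most $d$ arguments and their individual values are observed, a randomized method attains $\rho_d$ locally with high probability.

Section 3 proves that $\rho_n$ cannot be exceeded. The bound covers randomized methods with unlimited memory. They may ask, anywhere in a fixed cube, for values and forward-mode derivatives of any order, at one call per vector. The bound holds for almost every Gaussian perturbation of any given analytic system, and so is more than a worst-case statement. Section 4 compares methods in the light of these results.

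For $n=1$, (2) gives the order 2 of Brent, Winograd and Wolfe [3]. For systems, Brent [4] optimized the efficiency within several families of methods. Woźniakowski [5] and Jankowska [6] studied maximal orders for prescribed information with finite memory. Colbrook [7] recently proved the Kung–Traub conjecture on scalar iterations without memory, and Castro Marín [8] proved a related bound for systems. We know of no published determination of the optimal order with unlimited memory for any $n\ge2$.

We count calls only. Arithmetic is exact and is not charged, and numerical stability is not considered. The lower bound does not cover reverse-mode products $u^TF'(x)$, or the special class of gradient systems.

## 2. The interpolation algorithm

We first fix notation. We write $|x|$ for the maximum norm and $X$ for the real cube $|x|\le1/2$. The letters $C,c$ denote positive constants, which depend only on $n$ unless stated otherwise.

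List the multi-indices $\alpha_1,\alpha_2,\dots$ by increasing degree, and put $m(j)=|\alpha_{j+1}|$. Thus $m(0)=0$, $m(j)\le j$, and $m(j)=m\ge1$ exactly when $N_{m-1}\le j<N_m$. Summing geometric series, we can rewrite (2) as

$$\sum_{j\ge1}(m(j)-1)\rho^{-j}=1. \tag{3}$$

Let $H$ be the Hilbert space of real power series $g=\sum g_\alpha x^\alpha$ with $\|g\|^2=\sum g_\alpha^2<\infty$. Its reproducing kernel is $\prod_i(1-x_iy_i)^{-1}$. At complex points with $|x|\le3/4$, the Taylor coefficients of degree $m$ of $g$ are at most $C^{m+1}\|g\|$. Multiplication by $x_i-b_i$, where $b\in X$, has norm at most 2.

For $z_1,\dots,z_k\in X$, let $V(z_1,\dots,z_k)$ be the volume spanned by the evaluation functionals at these points. Let $P_k(z)$ be the norm of evaluation at $z$ on the subspace of functions vanishing at $z_1,\dots,z_k$. Then

$$V(z_1,\dots,z_k,z)=V(z_1,\dots,z_k)\,P_k(z). \tag{4}$$

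This identity is a standard tool in greedy kernel interpolation [9]. Determinant arguments also underlie Gay's analysis of Broyden's method [10].

**Lemma 1.** *If $|a|\le1/4$ and $|z_i-a|\le s_i$, where $1/4\ge s_1\ge\dots\ge s_k$, then*

$$V(z_1,\dots,z_k)\le C^k\prod_{i=1}^k(4s_i)^{m(k-i)}.$$

*Proof.* The operator $g\mapsto g(a+x/2)$ has norm at most $C$ on $H$. Hence it suffices to bound the volume for the points $2(z_i-a)$. Expand each evaluation functional in the coefficient functionals. The volume is at most

$$\sum\prod_i(2s_i)^{|\beta_i|}\le 2^{nk}\max\prod_i(4s_i)^{|\beta_i|},$$

where the sum and the maximum run over $k$-tuples of distinct multi-indices. The maximum assigns the lowest degrees to the smallest $s_i$. ∎

Let $\mathcal F$ be the class of maps $F(x)=x+G(x)$ with $G\in H^n$ and $\|G\|\le\eta$. For small $\eta=\eta(n)$, the contraction principle shows that each such map has a unique zero $x^*\in X$, that $|x^*|\le C\eta$, and that $|x-x'|\le2|F(x)-F(x')|$ on $X$.

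The algorithm starts with $G_0=0$ and repeats two steps.

1. Let $x_k$ be the zero of $x+G_{k-1}(x)$ in $X$, and evaluate $F(x_k)$.
2. Let $G_k$ be the element of least norm in $H^n$ that agrees with $G$ at $x_1,\dots,x_k$.

The second step is a linear system with the kernel matrix. Since $G_k$ is an orthogonal projection of $G$, both $G_k$ and $G-G_k$ have norm at most $\eta$.

**Theorem 1.** *If $\eta=\eta(n)$ is small enough, then $|x_k-x^*|\le\exp(-c\rho_n^k)$ for all $F\in\mathcal F$ and all $k$. After $n+1$ preliminary evaluations, the order $\rho_n$ is attained for every system analytic near a simple zero, from every sufficiently close starting point.*

*Proof.* Put $e_k=|x_k-x^*|$. We may assume that no $e_k$ vanishes. The map $G_k-G$ vanishes at $x_k$, so

$$e_{k+1}\le2|(G_k-G)(x^*)|\le C\eta e_k\le e_k/2.$$

We also have

$$e_k\le2|F(x_k)|=2|(G-G_{k-1})(x_k)|\le2\eta P_{k-1}(x_k).$$

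Multiplying the latter inequalities and using (4) and Lemma 1, we get

$$\prod_{i=1}^k4e_i\le(C\eta)^k\prod_{i=1}^k(4e_i)^{m(k-i)}.$$

Choose $\eta$ with $C\eta\le1/e$. Then the numbers $a_k=-\ln(4e_k)$ satisfy

$$a_k\ge k+\sum_{j=1}^{k-1}(m(j)-1)a_{k-j}.$$

Now $\sum_{j\ge k}(m(j)-1)\rho^{k-j}\le Ck$. By (3) and induction, $a_k\ge\rho^k/C$.

For a general system and a starting point $x^0$, put $h=|F(x^0)|^{1/2}$. Let $J$ be the difference Jacobian at $x^0$ with step $h$. On the complex unit polydisc, $h^{-1}J^{-1}F(x^0+hx)=x+O(h)$. This map therefore belongs to $\mathcal F$ when $x^0$ is close to the zero. ∎

We now look inside the program that computes $F$. Suppose that

$$F(x)=\Phi\big(x,f_1(x_{S_1}),\dots,f_\nu(x_{S_\nu})\big). \tag{5}$$

The analytic map $\Phi$ and the index sets $S_l$ are known. The analytic operations $f_l$ are unknown, and $|S_l|\le d\le n$. A *sweep* at $x$ returns the $\nu$ values $f_l(x_{S_l})$.

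For a sparse system with a known pattern, a sweep is one evaluation of $F$. A program with nested operations takes the form (5) when its intermediate quantities are made additional unknowns. A sweep then calls each operation once, as a run of the program does.

We need two classical facts about a polynomial $q$ of degree at most $N$ on a cube of radius $s$ in $R^d$.

- Markov's inequality: $\sup|\partial_iq|\le N^2s^{-1}\sup|q|$.
- The Brudnyi–Ganzburg inequality [11]: the set where $|q|<(t/4d)^N\sup|q|$ fills at most a fraction $t$ of the cube.

**Theorem 2.** *There is a randomized method with the following property. Let $x^*$ be a simple zero of (5), and let $\delta>0$. If the starting point is close enough to $x^*$, depending on the system and on $\delta$, then with probability at least $1-\delta$ the error after $n+1+k$ sweeps is at most $\exp(-\rho_d^k)$ for all $k$.*

*Proof.* Enlarge each $S_l$ to $d$ elements. In this proof $\rho$, $N_m$, $m(j)$ and $H$ refer to dimension $d$. Constants may depend on the system and on $\delta$.

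With $h$ as before, use $n+1$ sweeps to interpolate each $f_l$ by an affine function with step $h$. In the variable $x$ of the point $x^0+hx$, write $f_l$ as this affine function plus $hg_l(x_{S_l})$. Then $\|g_l\|=O(h)$. Let $J$ be the Jacobian of (5) at $x^0$ with the affine functions substituted, and multiply the system by $h^{-1}J^{-1}$.

If the $g_l$ are replaced by any $\tilde g_l$ of no greater norm, the resulting system is $x+O(h)$ in $C^1(X)$. Its zero $\tilde x$ therefore satisfies

$$|\tilde x-x^*|\le C\max_l|(g_l-\tilde g_l)(x^*_{S_l})|. \tag{6}$$

Put $s_k=\exp(-1-\rho^k-\rho^{k/2})$. At step $k$, take for $\tilde g_l$ the least-norm interpolants of the first $k-1$ sweeps, and compute the zero $\tilde x_k$. Make the next sweep at a uniformly random point of the cube of radius $s_k$ about $\tilde x_k$. We show that every such cube contains $x^*$.

Fix $l$. Let $z_i$ be the argument of $g_l$ in sweep $i$, and put $z^*=x^*_{S_l}$. For $0\le i\le k$, let $W_{i,k}$ be the determinant obtained by applying $k$ functionals to the monomials $z^{\alpha_1},\dots,z^{\alpha_k}$. The functionals are the Taylor coefficients at $z^*$ with indices $\alpha_1,\dots,\alpha_{k-i}$, and the values at $z_1,\dots,z_i$. By triangularity $|W_{0,k}|=1$, and by the Cauchy–Binet formula $V(z_1,\dots,z_k)\ge|W_{k,k}|$.

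As a function of $z_i$, the determinant $W_{i,k}$ is a polynomial of degree at most $k$. Its Taylor coefficient at $z^*$ with index $\alpha_{k-i+1}$ is $\pm W_{i-1,k}$. Suppose that the $i$-th cube contains $x^*$. The two polynomial inequalities then give

$$|W_{i,k}|\ge e^{-Ck^2}s_i^{m(k-i)}|W_{i-1,k}|,$$

except with conditional probability $\delta/(2\nu k^3)$. The sum of these probabilities over $l$, $k$ and $i\le k$ is less than $\delta$.

Exclude these events, and suppose that the first $k$ cubes contain $x^*$. Then $V(z_1,\dots,z_k)\ge e^{-Ck^3}\prod_i s_i^{m(k-i)}$. Bounding $V(z_1,\dots,z_k,z^*)$ by Lemma 1 and using (4) and (6), we obtain

$$|\tilde x_{k+1}-x^*|\le Ch\,e^{Ck^3}\prod_{m:\,N_m\le k}s_{k+1-N_m}.$$

By (2), the negative logarithm of the product is at least $\rho^{k+1}+\vartheta\rho^{(k+1)/2}-C$, where $\vartheta=\sum_m\rho^{-N_m/2}>1$. For small $h$, the right side is thus at most $s_{k+1}$ for all $k\ge0$. This completes the induction. ∎

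## 3. A bound for all methods

We now describe the admissible methods. Call number $k$ applies a functional

$$\lambda_k(g)=(p_k(\partial)g)(y_k),\qquad y_k\in X,$$

to every component of $F$. Here $p_k$ is a real polynomial. We require that for each $\beta\ne0$ the functional $g\mapsto((\partial^\beta p_k)(\partial)g)(y_k)$ be a linear combination of $\lambda_1,\dots,\lambda_{k-1}$.

This is the order in which forward differentiation produces its results. One may ask for $F(y)$, then for $F'(y)v$, then for $F''(y)[v,v]$, and so on. One may also return to any earlier point.

After $k$ calls, the method chooses an approximation $\hat x_k$ and its next call. Both are arbitrary measurable functions of the answers and of an independent random seed. Redundant calls can be skipped, so we assume that the $\lambda_k$ are linearly independent.

Let $F_0$ be a real system holomorphic in the open unit polydisc, and let $\zeta>0$. Consider

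$$F_i(x)=F_{0,i}(x)+\zeta\sum_\alpha\xi_{i\alpha}x^\alpha, \tag{7}$$

where the $\xi_{i\alpha}$ are independent standard normal variables.

**Theorem 3.** *For each $\delta>0$ there is $C=C(n,F_0,\zeta,\delta)$ such that, for every admissible method, the following holds with probability at least $1-\delta$. For every real zero $a$ of (7) with $|a|<1/4$, and for all $k$,*

$$|\hat x_k-a|\ge\exp(-C\rho_n^k).$$

*In particular, with probability one the method has no order greater than $\rho_n$ at any such zero.*

The proof follows the volume of the Taylor coefficients at $a$ that remain undetermined. Lemma 2 describes the effect of one call on this volume. Lemma 3 shows that the zero is in general position with respect to each call. Lemma 4 deals with the main difficulty: a call made far from the zero can occasionally gain more than a call made near it.

We fix the seed, and we allow constants to depend on $F_0$ and $\zeta$.

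### The volumes

Let $I_k\subset H$ be the common kernel of $\lambda_1,\dots,\lambda_k$. For a fixed $k$, write $I=I_k$, $y=y_{k+1}$ and $\lambda=\lambda_{k+1}$, scaled to have norm one on $I$. A prime marks quantities defined for $I_{k+1}$.

By Leibniz's formula and induction, $I$ is closed under multiplication by polynomials. Moreover, for $g,v\in I$ and any polynomial $q$,

$$\lambda(qg)=q(y)\lambda(g),\qquad g(y)\lambda(v)=v(y)\lambda(g). \tag{8}$$

The second identity is clear if $p_{k+1}$ is constant. Otherwise some derivative of $p_{k+1}$ is a nonzero constant, and all functions in $I$ vanish at $y$.

For $b\in X$ we use the following notation.

- $I^m(b)$ consists of the $g\in I$ whose Taylor coefficients at $b$ of degree below $m$ vanish.
- $T_m$ sends $g\in I^m(b)$ to its vector of coefficients of degree $m$. Its singular values are $\sigma_{m,1}\ge\sigma_{m,2}\ge\dots$, and $\sigma_m=\sigma_{m,1}$.
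- $P=P_k(b)=\sigma_{0,1}$ is the norm of evaluation at $b$ on $I$. It is a $C$-Lipschitz function of $b$.
- $\Pi_j$ is the product of the first $j$ entries in the list formed by the singular values of $T_0$, then of $T_1$, and so on.
- $Q_m$ is the norm of $\lambda$ on $I^m(b)$, and $r=|y-b|$.

Let $v\in I$ be a unit vector with $v(b)=P$. Multiplying $v$ by homogeneous polynomials in $x-b$, and multiplying other elements by powers of a suitable $x_i-b_i$, we find

$$C^{-m}P\le\sigma_{m,i}\le C^{m+1},\qquad Q_m\ge(r/2)^{m-i}Q_i\quad(i\le m),\qquad Q_0=1. \tag{9}$$

The Gram determinant on $I$ of the Taylor functionals of degree below $m$ is $\Gamma_m=\Pi_{N_{m-1}}^2$. Adjoin $\lambda$ to these functionals, first at the end and then at the beginning. This gives

$$\Gamma'_m=\Gamma_mQ_m^2,\qquad\text{in particular}\quad P'=PQ_1. \tag{10}$$

**Lemma 2.** *If $P>0$, $r>0$, $m=m(j)\ge1$ and $h\in I^m(b)$, then*

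$$|\lambda(h)|\le\Pi'_j\left(\frac{\|h\|}{\Pi_j}+\frac{j\|T_mh\|}{\Pi_{j+1}}\right).$$

*Proof.* Put $t=j-N_{m-1}$, and let $e_1,\dots,e_{t+1}$ be the leading right singular vectors of $T_m$. Let $S$ be a $t$-element subset of $\{1,\dots,t+1\}$.

The functionals $\sigma_{m,i}\langle e_i,\cdot\rangle$, $i\in S$, are coordinates of $T_m$ in an orthonormal basis. Their volume on the kernel of $\lambda$ is therefore at most $\sigma'_{m,1}\cdots\sigma'_{m,t}$. Adjoining $\lambda$ in two ways and using (10), we get

$$\Pi'_j\ge\Pi_{N_{m-1}}\Big(\prod_{i\in S}\sigma_{m,i}\Big)\|\lambda_S\|,$$

where $\lambda_S$ is the restriction of $\lambda$ to the orthogonal complement in $I^m(b)$ of the $e_i$, $i\in S$.

For $S=\{1,\dots,t\}$ this gives $\|\lambda_S\|\le\Pi'_j/\Pi_j$. Omitting an index $i\le t$ instead gives $|\lambda(e_i)|\le\sigma_{m,i}\Pi'_j/\Pi_{j+1}$. Now decompose $h$ along $e_1,\dots,e_t$ and their complement, and use $\sigma_{m,i}|\langle h,e_i\rangle|\le\|T_mh\|$. ∎

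### The position of the zero

Let $K$ be a large constant, and put $L=L_k=K3^k$. Call a point $b$ *$k$-regular* if the following two conditions hold with $s=P_k(b)/L^{4n+13}$.

1. The points $y$ and $\hat x_k$ are at distance at least $s$ from $b$.
2. For $1\le m\le k+1$, the values of $\Gamma_m$ and $\Gamma'_m$ on the real cube $|x-b|<s$ are within a factor 2 of their values at $b$.

**Lemma 3.** *For large $K$, the probability that $F$ has a zero in the set*

$$S=\{b:\ |b|<1/4,\ P_k(b)>e^{-L},\ b\text{ is not }k\text{-regular}\}$$

*is at most $C/L$.*

*Proof.* The set $S$ is open and is determined by the first $k$ answers. To each $b\in S$ assign the dyadic cube that contains it and has side $\ell\in(P(b)/2L^3,\,P(b)/L^3]$. On this cube $P$ is constant up to a factor $1+O(L^{-3})$. We first show that $S$ fills at most a fraction $L^{-n-1}$ of the cube.

Discard the points within $\ell/L^{n+2}$ of $y$ or $\hat x_k$. At the remaining points, (9) and (10) give $\Gamma_m,\Gamma'_m\ge e^{-L^2}$ for $m\le k+1$. Here we use the fact that any fixed polynomial in $k$ is less than $L$ when $K$ is large.

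These determinants extend holomorphically to $|x|\le3/4$, where they are bounded by $e^L$. Hence each is within $e^{-L^2}/10$ on $X$ of its Taylor polynomial $q$ of degree $N=\lceil L^3\rceil$.

Put $\Lambda=L^{4n+9}/\ell$. A univariate polynomial $u$ of degree at most $N$ satisfies $|u'|\le\Lambda|u|$ except within $N/\Lambda$ of its complex roots. The exceptional set has length at most $2N^2/\Lambda$. Apply this on the lines parallel to the axes, to all derivatives of all $2(k+1)$ polynomials $q$. Together with the points already discarded, we remove a fraction at most $CL^{-n-2}\le L^{-n-1}$.

At every other point $b$ we have $|\partial^\beta q(b)|\le\Lambda^{|\beta|}|q(b)|$ for all $\beta$. Taylor's formula gives

$$|q(x)-q(b)|\le(e^{n\Lambda|x-b|}-1)|q(b)|.$$

Since $\Lambda s=O(1/L)$, the point $b$ is regular. This proves the claim.

The rest is an estimate of Kac–Rice type. Each call is determined by the earlier answers. By induction, given $k$ answers, $F(b)$ is Gaussian with some mean $\bar F(b)$ and covariance $\zeta^2P(b)^2$ times the identity. Its conditional density at zero is

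$$\psi(b)=(2\pi\zeta^2P^2)^{-n/2}\exp\big(-\|\bar F(b)\|^2/2\zeta^2P^2\big).$$

We set $\psi=0$ where $P=0$. By Fatou's lemma, $E\psi(b)$ does not exceed the unconditional density, so $E\int_X\psi\le C$.

The Lipschitz constants of $F$ and $\bar F$ on $X$ have expectations at most $C$. Except with probability $C/L$, both are at most $L$.

If $F$ is $L$-Lipschitz and has a zero in $S$, then for small $\varepsilon$ the set $\{b\in S:|F(b)|\le\varepsilon\}$ has volume at least $(2\varepsilon/L)^n$. By Fatou's lemma and bounded convergence, the conditional probability of this event is at most $L^n\int_S\psi$.

The points where $\psi\le L^{-n-1}$ contribute at most $L^{-n-1}$ to this integral. At any other point of $S$ we have $\|\bar F\|/P\le C\sqrt L$. If $\bar F$ is $L$-Lipschitz, then $\bar F/P$ varies by $O(L^{-2})$ on the cube assigned to that point. So $\psi$ varies there by a factor at most 2. The maximal ones among these cubes are disjoint, and therefore

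$$\int_S\psi\le L^{-n-1}\Big(1+2\int_X\psi\Big).$$

Taking expectations proves the lemma. ∎

Choose $K$ so that $\sum_kC/L_k\le\delta$, and exclude all the events of Lemma 3. Let $a$ be a zero with $|a|<1/4$. We have $P_0(a)\ge1$. If $P_k(a)>e^{-L}$, then $a$ is $k$-regular, and (9), (10) give

$$P_{k+1}(a)\ge P_k(a)^2/(2L^{4n+13})>e^{-3L}. \tag{11}$$

Thus $a$ is $k$-regular and $P_k(a)>e^{-L_k}$ for every $k$.

From now on all quantities are taken at $a$, and constants may depend on $K$. We write $U\preceq W$ for $U\le\exp(C(k+1)^C)W$, and we put $P_-=P_{k-1}(a)$. Regularity and (11) give $P\preceq r$ and $P_-^2\preceq P$.

### The gain from one call

**Lemma 4.** *For $k\ge1$:*

1. *$\sigma_1\preceq Q_1$;*
2. *for each $m$ with $2\le m\le k+1$, either $\sigma_mP^{m-1}\preceq Q_m$ or $P_-\preceq r$;*
3. *either $\sigma_2P\preceq Q_2$ or $\sigma_1P_-\preceq r^2$.*

*Proof.* If $Q_1\ge1/2$, then (9) gives assertion 1 and all the first alternatives. Assume $Q_1<1/2$. The vector $v$ spans the orthogonal complement of $I^1(a)$ in $I$. Hence $\kappa=\lambda(v)$ satisfies $\kappa^2=1-Q_1^2>3/4$.

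We use the following consequence of Markov's inequality. Let a holomorphic function $D$ be bounded by $M$ on the polydisc of radius $2s$ about $a$, and by $\mu$ on the real cube of radius $s$. If $\ln(M/\mu)=O(L^2)$, then

$$|\partial^\beta D(a)|\preceq\mu s^{-|\beta|},\qquad|\beta|\le k+1. \tag{12}$$

Indeed, a Taylor polynomial of degree $O(L^2)$ approximates $D$ within $\mu$ on the cube, and $L^{Ck}\preceq1$. In each use below, the condition on $M/\mu$ follows from (9) and $P>e^{-L}$.

By $(k-1)$-regularity, $|v|\le2P$ on a real cube of radius $\succeq P_-$. So (12) gives $\gamma:=\|\nabla v(a)\|\preceq P/P_-$. It follows that $|v-P|\le P/2$ on the polydisc about $a$ of radius

$$R=c\min(P/\gamma,\sqrt P)\succeq P_-.$$

Also $R\ge3s$, where $s$ is the radius in the definition of $k$-regularity.

Fix $m$ and a unit vector $g\in I$. Put $\varphi=g/v$, and let $\tau_b$ be the Taylor polynomial of $\varphi$ at $b$ of degree $m-1$. For real $b$, the function $g_b=g-v\tau_b$ lies in $I^m(b)$. By (8),

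$$D(b):=\lambda(g)/\kappa-\tau_b(y)=\lambda(g_b)/\kappa.$$

By regularity and (10), $Q_m(b)\le2Q_m(a)$ on the real cube of radius $s$. Hence $|D(b)|\le4Q_m\|g_b\|$ there.

If $g\in I^m(a)$, then $|\varphi|\le(Cs)^m/P$ on the polydisc of radius $3s$. Cauchy's estimates bound the coefficients of $\tau_b$, and so $\|g_b\|$, by $C^m$. Thus (12) yields

$$|\partial^\beta D(a)|\preceq Q_mP^{-|\beta|}\qquad(g\in I^m(a),\ |\beta|\le m). \tag{13}$$

If $m=2$ and $g\in I^1(a)$, then $|\varphi|\le C\sigma_1s/P$ on that polydisc, because $\sigma_1\ge P/C$. The same argument gives $\|g_b\|\le C\sigma_1/P$ and

$$|\partial^\beta D(a)|\preceq Q_2\sigma_1P^{-1-|\beta|}\qquad(g\in I^1(a),\ |\beta|\le2). \tag{14}$$

Finally, differentiating the Taylor polynomial gives

$$\partial_iD(b)=-\sum_{|\beta|=m-1}\partial_i\partial^\beta\varphi(b)\,(y-b)^\beta/\beta!. \tag{15}$$

*Assertion 1.* For $m=1$ and $g\in I^1(a)$ we have $\nabla D(a)=-\nabla g(a)/P$. Apply (13) with $\|\nabla g(a)\|=\sigma_1$.

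*Assertion 2.* We may assume $r\le R$, since otherwise the second alternative holds. Choose $g\in I^m(a)$ and $|\beta|=m$ with $|\partial^\beta g(a)|\succeq\sigma_m$.

By (15), $\partial^\beta D(a)$ equals $(-1)^m\partial^\beta g(a)/P$ plus terms that contain a derivative of $\varphi$ of order $m+i$ and $i$ coordinates of $y-a$, where $1\le i<m$. The Taylor coefficients of $1/v$ of degree $i$ are at most $2/(PR^i)$. So these derivatives of $\varphi$ are $\preceq(\sigma_mR^{-i}+R^{1-i})/P$. With (13) this gives

$$\sigma_m\preceq Q_mP^{1-m}+\sigma_mr/R+r.$$

By (9) and $P\preceq r$, we have $r\preceq Q_mP^{1-m}$. Hence either $\sigma_m\preceq Q_mP^{1-m}$ or $R\preceq r$.

*Assertion 3.* Let $m=2$, $z=y-a$ and $\theta=\langle\nabla v,z\rangle/P$. All derivatives below are taken at $a$. By (15), $\nabla D=-\varphi''z$ and $D''[e,e]=\varphi''[e,e]-\varphi'''[z,e,e]$.

Suppose first that $|1+\theta|\ge1/2$. Choose $g\in I^2(a)$ and a unit vector $e$ with $|g''[e,e]|\ge c\sigma_2$. Differentiating $g=v\varphi$ gives

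$$PD''[e,e]+2\langle\nabla D,e\rangle\langle\nabla v,e\rangle=(1+\theta)g''[e,e]-g'''[z,e,e].$$

By (13), $\sigma_2\preceq Q_2/P+r\preceq Q_2/P$.

Suppose now that $|1+\theta|<1/2$, so that $|\theta|>1/2$. Choose $g\in I^1(a)$ whose gradient $w$ has norm $\sigma_1$. Then

$$D(a)=\lambda(g)/\kappa-\langle w,z\rangle/P,\qquad P\nabla D=\theta w+\nabla v\,\langle w,z\rangle/P-g''z.$$

Expand the identity $g(y)=v(y)\lambda(g)/\kappa$ from (8) to first order in $z$, and substitute the formula for $D(a)$. This gives

$$\theta\langle w,z\rangle=-(1+\theta)PD(a)+O(r^2).$$

The inequality $|\theta|>1/2$ also implies $r\le C\gamma r^2/P$. Combining these relations with (14), we obtain

$$\sigma_1\le C\big(P\|\nabla D\|+|D(a)|+\gamma r^2/P\big)\preceq Q_2\sigma_1/P+r^2/P_-.$$

Thus either $P\preceq Q_2$, which implies the first alternative, or $\sigma_1P_-\preceq r^2$. ∎

### Proof of Theorem 3

Let $k\ge n$, $1\le j\le k$ and $m=m(j)$. We apply Lemma 2 twice.

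First let $h$ be a unit maximizer of $\lambda$ on $I^m(a)$. Since $\Pi_{j+1}\le\sigma_m\Pi_j$, we get

$$\Pi'_j\succeq\Pi_{j+1}Q_m/\sigma_m.$$

Next let $h=g\cdot(x_i-a_i)^{m-1}$, where $g$ is a unit maximizer of $\lambda$ on $I^1(a)$ and $|y_i-a_i|=r$. Then $|\lambda(h)|=Q_1r^{m-1}$ and $\|T_mh\|\le\sigma_1$. By assertion 1 of Lemma 4,

$$\Pi'_j\succeq r^{m-1}\min(\sigma_1\Pi_j,\Pi_{j+1}).$$

We use the first bound for $m=1$ and under the first alternatives of Lemma 4. Otherwise we use the second, with assertion 3 for $m=2$ and assertion 2 for $m\ge3$.

We also need a lower bound on $\sigma_1$. The last $n-1$ calls imposed $n-1$ linear conditions. By interlacing, $\sigma_1$ is at least the value of $\sigma_{1,n}$ at step $k-n+1$. By (9), $\sigma_1\ge P_{k-n+1}(a)/C$.

Write $A_j^k=-\ln\Pi_j$ at step $k$, and $A^k=A_1^k=-\ln P_k(a)$. We have proved that

$$A_j^{k+1}\le\max\big\{A_{j+1}^k+(m-1)A^k,\ A_j^k+Y_m\big\}+Ck^C. \tag{16}$$

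The second entry is absent for $m=1$. In the other cases

$$Y_2=\tfrac12(3A^{k-n+1}+A^{k-1}),\qquad Y_m=A^{k-n+1}+(m-1)A^{k-1}\quad(m\ge3).$$

Define

$$w_j=\sum_{i\ge j}(m(i)-1)\rho^{j-1-i}.$$

By (3), $w_1=1$. The sequence is nondecreasing and satisfies $\rho w_j=w_{j+1}+m(j)-1$. Hence $w_{n+1}=\rho^n$ and $(\rho-1)w_j\ge m(j)-1$.

On substituting $A_j^k=\rho^kw_j$, the first entry in (16) becomes exactly $\rho^{k+1}w_j$. The second entry is no larger, provided that $t=1/\rho$ satisfies

$$\tfrac12(3t^{n-1}+t)\le(1-t)t^{-n-1},\qquad t^{n-1}\le2(1-t). \tag{17}$$

We check (17). The root $t$ increases with $n$, and (2) gives $t^{n+1}<1-t$. Substitution in (2) shows that

- $t=1/2$ for $n=1$;
- $t<0.646$ for $n=2$;
- $0.71<t<0.711$ for $n=3$;
- $t<0.75$ for $n=4$;
- $t>0.77$ for $n\ge5$.

The second inequality of (17) is immediate for $n\le2$. For $n\ge3$ it follows from $t^2>1/2$.

In the first inequality the left side increases with $t$ and the right side decreases. At the upper bounds for $n=1,2,3,4$ the two sides are, to three decimals,

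$$1.750<2,\qquad1.292<1.313,\qquad1.114<1.131,\qquad1.008<1.053.$$

For $n\ge5$ the right side exceeds 1. The left side is less than $3(1-t)/2t^2+t/2$, which is decreasing and is below $0.97$ at $t=0.77$. So (17) holds for every $n$.

It remains to absorb the error terms. Put $U_j^k=\rho^kw_j+\rho^{3(k+j)/4}$. Let $M_k\ge1$ be the least number such that $A_j^i\le M_kU_j^i$ for all $i\le k$ and $j\le i+1$. For $j\le k$, (16) and (17) give

$$A_j^{k+1}\le M_k\big(U_j^{k+1}+k\rho^{3(k+1)/4}\big)+Ck^C\le M_k\big(1+Ck^C\rho^{-k/4}\big)U_j^{k+1}.$$

For $j=k+1$ and $j=k+2$, (9) gives

$$A_j^{k+1}\le jA^{k+1}+Cj^2\le M_kCk^C\rho^k.$$

This is at most $M_kU_j^{k+1}$ once $k$ exceeds a constant $k_0$.

The number $M_{k_0}$ is bounded by (9) and $A^k<L_k$. The product of the factors $1+Ck^C\rho^{-k/4}$ converges. Hence $M_k\le C$ and $A^k\le C\rho^k$ for all $k$. By regularity,

$$|\hat x_k-a|\ge P_k(a)/L_k^{4n+13}\ge\exp(-C\rho^k).$$

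Letting $\delta\to0$ gives the last assertion of the theorem. ∎

**Corollary 1.** *Fix $n$. The least number of calls with which an admissible method finds the zero of every $F\in\mathcal F$ within $\varepsilon$, with probability at least $2/3$, is*

$$\log_{\rho_n}\ln(1/\varepsilon)+O(1)\qquad(\varepsilon\to0).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, take $F_0(x)=x$ in (7) and consider $2F(x/2)$. For small $\zeta$ it belongs to $\mathcal F$ with probability at least $0.9$. A method that is correct on $\mathcal F$ therefore succeeds on it with probability at least $0.6$. Theorem 3 with $\delta=0.1$ then forces $2\exp(-C\rho_n^k)\le\varepsilon$. ∎

## 4. Consequences for the choice of a method

### 1. The Newton method

Let each forward derivative vector be priced as one evaluation. Then on a general analytic system, derivatives can save at most a bounded number of calls, however high the required accuracy. Indeed, Corollary 1 allows derivatives, and the method that attains it uses none.

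Since $N_m\ge1+mn$, equation (2) gives $\rho^{-n-1}\le1-\rho^{-1}\le\rho^{-n}$. Therefore

$$\ln\rho_n=\frac{\ln n-\ln\ln n+O(1)}{n}.$$

For large $n$, the call count of Newton's method at high accuracy exceeds the optimum by a factor asymptotic to $\log_2n$.

### 2. The secant method

The orders (1) and (2) compare as follows.

| $n$ | Newton | Secant | Optimal |
|---|---|---|---|
| 1 | 1.414 | 1.618 | 2 |
| 2 | 1.260 | 1.466 | 1.550 |
| 3 | 1.189 | 1.380 | 1.407 |
| 4 | 1.149 | 1.325 | 1.334 |

The secant order is not optimal in any dimension, but the gap closes quickly. For large $n$ the main conclusion is the negative one. Unlimited memory, randomization and forward derivatives of every order add almost nothing to $\tau_n$.

### 3. Sparse systems and programs

Systems of the form (5) include a general system in $d$ unknowns, completed by the equations $x_i=0$ for $i>d$. By Theorems 2 and 3, $\rho_d$ is therefore the best order per sweep that can be guaranteed for the whole class.

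The order is set by the number of arguments of the unknown operations. The number of unknowns and the length of the program affect only the preliminary sweeps and the size of the starting neighborhood. For example, an analytic system with a tridiagonal Jacobian can be solved locally, with high probability, with order $\rho_3>1.4$ per evaluation in every dimension. The idea of updating each operation separately comes from the sparse and partitioned quasi-Newton methods [12, 13].

### 4. Extremal problems

Near a nondegenerate minimizer of an analytic function, Theorem 1 applied to the gradient gives order $\rho_n$ per gradient. The Newton direction computed in [1] from $n$ Hessian–vector products gives $2^{1/(n+1)}$ per vector.

Here we claim the attainable order only. Gradient systems have probability zero in (7), so Theorem 3 does not exclude a further gain from the symmetry of the Hessian.
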